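# SHORTEST PATHS WITH $O(N\log^2N)$ EXTENSIONS AND CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Auction algorithms for shortest paths explore a directed graph by extending and contracting a single path. Bertsekas [Ber92] proposed larger price increases, which allow more extensions in succession. We ask how small the total number of extensions and contractions can be made, when computation on data already seen is not counted and the path may repeat nodes.

Assume that cycles have nonnegative length and that the initial prices are lower bounds on the distances to the destination. Let $N$ be the number of nodes that these bounds do not rule out. For nonnegative lengths and zero prices, these are the nodes no farther from the origin than the destination. We give a deterministic algorithm that makes $O(N\log^2N)$ extensions and contractions. We also show that when negative arc lengths are allowed, every deterministic algorithm needs $\Omega\big(N\log^2N/(\log\log N)^2\big)$ of them in the worst case.

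## 1. THE SINGLE PATH MODEL

Consider a directed graph with a real length $a_{ij}$ on each arc $(i,j)$, finitely many arcs out of each node, and no cycle of negative length. We seek a shortest path from node 1, the origin, to a destination $t$. We assume that one exists and denote its length by $D$. Paths may repeat nodes unless they are called simple.

Like the auction algorithms of [Ber91], [CDP92], and [Ber92], the algorithms we consider keep one path $P$ that starts at the origin. A *move* either extends $P$ by an arc out of its terminal node, or contracts $P$ by deleting that node. The graph is not known in advance. A node is *scanned* when it first becomes the terminal node. The algorithm then learns its outgoing arcs, their lengths, their end nodes, and an *initial price* $h_j$ for each end node $j$. It may store and process this information freely, and it must stop with $P$ a shortest path to $t$. We count only moves.

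We assume that

$$h_t=0,\qquad h_i\le \text{length of every path from } i \text{ to } t. \tag{1}$$

This is weaker than the complementary slackness condition $h_i\le a_{ij}+h_j$ that the auction algorithms require. Define the *peak* of a path $(i_0,\ldots,i_r)$ to be

$$\max_{0\le s\le r}\big\{\text{length of }(i_0,\ldots,i_s)+h_{i_s}\big\}.$$

Call a node *eligible* if it can be reached from the origin by a path with peak at most $D$. By Eq. (1), all nodes of a shortest path to $t$ are eligible. Let $N$ be the number of eligible nodes, which we assume to be finite. The eligible nodes are those that the A\* method may have to scan [DeP85]. For nonnegative lengths and $h=0$, they are the nodes within distance $D$ of the origin.

The original and the modified auction algorithms both keep $P$ a shortest path between its end nodes, and this is costly. With positive lengths and $h=0$, any algorithm with this property must scan nodes in order of distance, because a nearer unscanned node could have a very short arc to the node being scanned. On two long branches whose distances interleave, it therefore makes $\Omega(N^2)$ moves, however large its price increases are.

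We give up this property and obtain two results.

- A deterministic algorithm makes $O(N\log^2N)$ moves on every problem of the above form (Proposition 1).
- No deterministic algorithm improves on this by more than a factor $O((\log\log N)^2)$ in the worst case (Proposition 2).

The problems used for the lower bound have negative arcs. We do not determine the best bound for nonnegative lengths.

## 2. PRICES WITH LIMITED LOOKAHEAD

An *exit path* from a scanned node $i$ is a path that starts at $i$, ends at an unscanned node, and otherwise contains only scanned nodes. For each *level* $k=0,1,\ldots$, define the price

$$p_i^k=\text{smallest peak of an exit path from } i \text{ with at most } 2^k \text{ arcs}, \tag{2}$$

with $p_i^k=\infty$ if there is no such path. A *best path* for the pair $(i,k)$ is one that attains the minimum with the fewest arcs. It is simple, since deleting a cycle does not increase the peak. The prices can be computed from the stored data by $2^k$ rounds of the update

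$$q_i:=\max\Big\{h_i,\ \min_j\{a_{ij}+q_j\}\Big\},$$

starting from $q_i=\infty$ at scanned nodes and holding $q_j=h_j$ at unscanned nodes.

The following notions are used only in the analysis. For an eligible node $i$, let $d_i$ be the smallest length of a path from the origin to $i$ with peak at most $D$, and let $e_i=D-d_i$. By joining paths, we see that if $Q$ starts at an eligible node $i$ and has peak at most $e_i$, then every node $j$ of $Q$ is eligible and

$$e_j\ge e_i-(\text{length of } Q \text{ up to } j). \tag{3}$$

For a scanned node $i$, call the pair $(i,k)$ *live* if $i$ is eligible and $p_i^k\le e_i$, and *dead* otherwise. Two properties will be needed:

(a) A dead pair remains dead. Indeed, an exit path from $i$ at a later time has an initial portion that was an exit path at the earlier time. This portion has no more arcs and no larger peak, so prices never decrease.

(b) Let $(i,k)$ be live, with best path $Q$. Then all nodes of $Q$ are eligible. Moreover, if a scanned node $j$ of $Q$ is at most $2^l$ arcs from the end of $Q$, then $(j,l)$ is live. Indeed, the portion of $Q$ from $j$ onward has peak at most $e_i-(\text{length of }Q\text{ up to }j)$, which is at most $e_j$ by Eq. (3).

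Neither the prices nor the numbers $e_i$ depend on the route by which $P$ has reached a node. Thus these properties are unaffected when a shorter route to a scanned node is discovered.

## 3. THE NEW ALGORITHM

The algorithm creates *tokens* at the origin and passes them along best paths, lowering their level at each step. It extends $P$ along a long path only when enough tokens have collected there to pay for the moves.

Each pair $(i,k)$ has a *slot* that holds at most one token, and each unscanned node has a *pile* of tokens. All slots and piles start empty. There is a positive integer parameter $K$, which may be taken to be 1. Every iteration begins with $P=(1)$.

**Typical Iteration**

Let $\pi$ be the smallest peak of an exit path from the origin ($\pi=\infty$ if there is none). If some path from 1 to $t$ consists of scanned nodes and has length at most $\pi$, extend $P$ along a shortest such simple path and stop. Otherwise let $k$ be the smallest level with $p_1^k=\pi$, create a token at $(1,k)$, and call Bid$(1,k)$.

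**Procedure Bid$(i,k)$**

Node $i$ is the terminal node of $P$, and the procedure holds one token at $(i,k)$.

**Step 1 (Look ahead):** If $p_i^k=\infty$, discard the token and return. Otherwise let $Q$ be a best path for $(i,k)$. If $k=0$, go to Step 2. If $k>0$ and $Q$ has at most $2^{k-1}$ arcs, transfer the token to $(i,k-1)$, call Bid$(i,k-1)$, and return. In the remaining case go to Step 3.

**Step 2 (Pay):** Put the token on the pile of the last node of $Q$. If this pile now has $K$ tokens, extend $P$ by that node, thereby scanning it, and contract $P$. Return.

**Step 3 (Deposit):** Let $T$ consist of the last $2^{k-1}$ scanned nodes of $Q$. If the slot of $(j,k-1)$ is empty for some $j\in T$, put the token there and return. Otherwise go to Step 4.

**Step 4 (Extend and contract):** Extend $P$ along $Q$ to the last node of $T$, and then contract it back to $i$. At each $j\in T$ on the way back, withdraw the token from the slot of $(j,k-1)$ and call Bid$(j,k-1)$ with it. Then go to Step 1, still holding the original token.

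Step 3 changes only the stored data and involves no move. The algorithm has the following properties:

(a) If it stops, $P$ is a shortest path. If an iteration does not stop, then $\pi\le D$. To see this, suppose first that some shortest path contains an unscanned node. An initial portion of it is then an exit path with peak at most $D$, so $\pi\le D$, and any path passing the test is shortest. Otherwise the shortest paths consist of scanned nodes, and the test either selects one of them or shows that $\pi<D$.

(b) Every token is created at a live pair, with level less than
$$L=\lceil\log_2N\rceil+1.$$
Indeed, $\pi\le D=e_1$, and a simple exit path with peak $\pi$ has at most $N$ nodes, since they are all eligible.

(c) Every call of Bid returns, with $P$ as it was before the call. This follows by induction on $k$. Each execution of Step 4 empties some slots of level $k-1$, and the calls it makes fill only slots of lower levels.

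(d) At most two tokens are at any one pair at a time. One may be in the slot, and one may be held by a call in progress, since nested calls have different levels.

(e) A token that leaves a live pair goes to a live pair or to the pile of an eligible node. This is property (b) of Section 2.

## 4. RELATION TO EARLIER ALGORITHMS

The modifications of [CDP92] and [Ber92] raise prices at extensions as well as contractions. Graph reduction [BPS95] makes the auction algorithm strongly polynomial. All of these methods are subject to the quadratic bound of Section 1. On the other hand, they keep $P$ simple and use only the arcs at its terminal node. Our algorithm recomputes prices over the stored subgraph. Its running time is polynomial in $N$, $K$, and the number of arcs seen, but we do not claim that it is nearly linear.

For trees, the number of moves was studied by Karp, Saks, and Wigderson [KSW86] as a model of branch-and-bound. They obtained the deterministic bound $N\exp(O(\sqrt{\log N}))$. Borst, Dadush, Huiberts, and Kashaev [BDH22] obtained $O(N\log^3N)$ in expectation with a randomized method. Our bound is smaller and holds for general graphs, but their methods use far less memory. The lower bound of [BDH22] requires a memory restriction. Ours does not, but it does not apply to trees.

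For undirected graphs with unit lengths, Bouchard, Dieudonné, Labourel, and Pelc [BDL20] find the destination in $O(A\log D)$ moves, where $A$ is the number of edges within distance $D$ of the origin. This answered a question of [ABR99]. Their method uses binary search on the distance, and relies on the fact that distance and number of arcs coincide.

Several of our ingredients have precedents. Prices based on limited lookahead appear in Korf's real-time search [Kor90]. Passing permits through bins of geometrically decreasing size is the idea of the tree controller of Afek, Awerbuch, Plotkin, and Saks [AAP96]. In our setting there is no fixed tree, and a best path serves as a bin only for the moment. The recursive adversary of Section 6, which punishes both long stays and frequent switches, is in the spirit of lower bounds for layered graph traversal [FFK98].

## 5. PROOF OF THE UPPER BOUND

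**Proposition 1:** Under the assumptions of Section 1, the algorithm terminates with a shortest path. It scans at most $N+2NL/K$ nodes and makes at most

$$4NL(K+2L)+N$$

moves, where $L=\lceil\log_2N\rceil+1$. In particular, for $K=1$ it makes $O(N\log^2N)$ moves without knowing $N$.

**Proof:** We first count the tokens created up to the end of any iteration. Call a token *spoiled* if it has ever been at a dead pair. By properties (b) and (e) of Section 3, a token first becomes spoiled when the pair that it occupies dies. Each pair dies at most once, and by (d) it then spoils at most two tokens.

An unspoiled token is either on the pile of an eligible node, or in the slot of a pair that is still live. Only $NL$ pairs have an eligible node and a level below $L$. Each of them accounts for at most two tokens, either spoiled at its death or still in its slot. Each pile receives at most $K$ tokens. Hence

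$$\text{number of tokens}\le KN+2NL. \tag{4}$$

Every iteration that does not stop creates a token. Thus the algorithm terminates, and by (a) its answer is correct.

A node that is not eligible receives only spoiled tokens, and needs $K$ of them to be scanned. So at most $2NL/K$ such nodes are scanned.

An execution of Step 4 at level $k$ makes fewer than $2\cdot2^k$ moves of its own and withdraws $2^{k-1}$ tokens. We charge four moves to each withdrawal. A token is withdrawn at most once at each of the levels $0,\ldots,L-2$, and it causes at most two moves in Step 2. It therefore accounts for at most $4L$ moves. The final path is simple and consists of eligible nodes, so it has fewer than $N$ arcs. The bound now follows from Eq. (4). **Q.E.D.**

The proof has two further consequences:

(a) Suppose that $\log N$ is known within a constant factor, and let $0<\epsilon\le1$. Taking $K\ge2L/\epsilon$ of order $L/\epsilon$, we scan at most $(1+\epsilon)N$ nodes with $O(\epsilon^{-1}N\log^2N)$ moves.

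(b) Suppose that problems with different origins and the same destination are solved in succession, keeping the scanned nodes, slots, and piles. Let $N$ now count the nodes eligible for at least one origin, and let $e_i$ be the largest of its values over those origins. Eq. (3) is preserved by taking this maximum, so the proof applies unchanged. Apart from tracing the final paths, *all* the problems together take at most $4NL(K+2L)$ moves, even if each origin is chosen after the earlier problems have been solved.

## 6. PROOF OF THE LOWER BOUND

**Proposition 2:** There is a constant $\gamma>0$ with the following property. For every sufficiently large $\bar N$ and every deterministic algorithm that solves all problems of Section 1, there is such a problem, with a finite graph, $h=0$, and $N\le\bar N$, on which the algorithm makes at least

$$\gamma\,\bar N\left(\frac{\log\bar N}{\log\log\bar N}\right)^2$$

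moves. The arc lengths of this problem may be negative.

An adversary fixes the outgoing arcs of each node when it is scanned. It repeatedly offers two places to work that are many moves apart. If the algorithm stays long in one place, the nodes it scanned there are made ineligible. Otherwise the algorithm pays for the travel. The long paths that keep the places apart are assembled from nodes created earlier, and they are used again at every scale. The notation below is independent of Sections 2 to 5.

### Labels and blocks

Each node $i$ has a *label* $\lambda_i$. A new arc $(i,j)$ gets the length $\lambda_j-\lambda_i$. Labels may later be lowered, but only in ways that preserve

$$a_{ij}\ge\lambda_j-\lambda_i\qquad\text{for all arcs }(i,j). \tag{5}$$

Thus all cycles have nonnegative length. A path is *tight* if equality holds on all its arcs.

A *window* is an open interval $(\alpha,\beta)$. Relative to it, node $i$ is *low* if $\lambda_i\le\alpha$ and *high* if $\lambda_i\ge\beta$. A *fresh* node is a new node labeled with the midpoint of the window, which is then replaced by its upper half. Certain unscanned nodes are designated as *tips*. Any other node, including a tip that has been *cancelled*, gets no outgoing arcs.

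We will use the following observation:

(∗) If no node has paths with fewer than $r$ arcs to both $x$ and $x'$, then at least $r$ moves separate the scans of $x$ and $x'$.

To see this, consider the terminal node of $P$ at a time between the two scans when $P$ has the fewest arcs.

A *block* is a subroutine of the adversary. It is given a window, a low tip $x$, and a low node $e$ called its *anchor*, and it starts when $x$ is scanned. It creates nodes, and arcs that lead from $x$ or its own nodes to its own nodes or $e$. It changes only the labels of its own nodes. No other arcs into these nodes are added while it runs.

A block either *completes* or is *aborted* between two scans. In both cases it returns a subwindow and a single tip, its *end*. On completion it also returns one of its nodes as a new anchor $e'$. It is an *$(n,c)$-block* if, relative to the returned window:

(B1) The labels of its nodes lie in the given window, and at most $n$ of its nodes are not high.

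(B2) There is a tight path from $x$ to the end. Every node of the block from which the end or $e$ can be reached is low.

(B3) If it completes, there is a tight path from $e'$ to $e$. Every path from $e'$ needs at least $n/4$ arcs to reach $e$, and cannot reach the end before $e$.

(B4) If it completes, at least $cn$ moves are made between the scan of $x$ and the completing scan.

For example, give $x$ arcs to two fresh nodes. The first of these to be scanned gets an arc to $e$ and becomes $e'$, and the other is the end. If aborted, return either node. This is a $(4,1/4)$-block.

**Lemma:** Let $k$ be a sufficiently large integer, let $1/4\le c\le k$, and let $n$ be divisible by 4. From an $(n,c)$-block one can construct an $(Mn,c')$-block, where $M\le k^7$ is an integer and $c'=c+\sqrt c/2100$.

**Proof:** Call the copies of the given block *cells*, and put

$$g=\lceil\sqrt c\,\rceil,\qquad m=k^3,\qquad B=gk^4,\qquad \ell=Bn/4,\qquad M=70k^2B.$$

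The top third of the given window serves as the initial *main window*, which is used unless stated otherwise. Whenever a tip outside the running cell is scanned, that cell is first aborted. Thus only one cell runs at a time.

### Operations

*Paths.* To lay a path with $r$ arcs, we give the tip, when it is scanned, one arc to a fresh node, which becomes the tip. We do this $r$ times.

*Coils.* A coil starts from a tip, its *root*. It lays a *lead-in* path with $k^2n$ arcs, and then runs cells, each from the end of the preceding one. The anchor is initially the root, and is replaced whenever a cell completes. The current anchor is called the *entry* of the coil.

By (B2) and (B3), there is a tight path from the entry back to the root and on to the end of the last cell. Every path from the entry to a tip of the coil has at least $n/4$ arcs for each completed cell.

*Freezing.* To freeze a coil, we give it the upper half of the main window as a *private window*, and keep the lower half as the main window. If the algorithm continues to scan a frozen coil, the coil runs *extra* cells in its private window. When the number of completed extra cells reaches a specified *limit*, the coil is *dropped* and its tip is cancelled.

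*Releasing.* Let a frozen coil have private window $(\alpha',\beta')$, and let the main window be $(\alpha,\beta)$. To release the coil, we lower all its labels by $\delta=\alpha'-\alpha$ and replace $\beta$ by $\min\{\beta,\beta'-\delta\}$. The coil then runs no more cells.

*Races.* A tip, when scanned, gets arcs that start several tasks. The tasks proceed in whatever order the algorithm scans their tips. When only one task remains, it is *stopped*. One of its tips that uses the main window is kept to continue the construction, and its other tips are cancelled. A race without tasks is a path with one arc.

*Stores.* A store is a race of $k+1$ tasks. Each task builds a coil from a fresh root and freezes it after a prescribed number of completed cells, so a store produces $k$ frozen coils. In a *small* store this number is $m$ and the limit is $m$. In a *large* store the number is $B$ and the limit is $3B$.

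### The new block

**Phase 1.** For $q=1,\ldots,2k$ in succession, lay a path with $\ell$ arcs and then build a large store. Call its frozen coils $C_{q,1},\ldots,C_{q,k}$.

**Phase 2.** For $r=1,\ldots,k$ in succession, run the following two races.

*The race of duels.* Pair $C_{1,r}$ with $C_{2,r}$, $C_{3,r}$ with $C_{4,r}$, and so on. If one coil of a pair has been dropped, cancel the tip of the other. Each remaining pair forms a task, called a *duel*, of which the two coils are the *sides*. Both are released, and the starting node of the race gets arcs to their entries.

When the tip of a side is first scanned, it gets one arc to the entry of the other side and one to a fresh node. From that node the side builds $g$ small stores in succession, and then ends.

During this race, *district* $q$ consists of the $q$th path of Phase 1, the coils $C_{q,r},\ldots,C_{q,k}$, and everything built from the tip of $C_{q,r}$. A small store is *interrupted* if a tip of another district is scanned while the store is in progress.

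If a side completes an uninterrupted store before the other side has ended, the store is *annulled* and the side ends at once. The tips of the store are cancelled, and the main window is reset to $(\alpha,\mu)$. Here $\alpha$ was its lower end when the store began, and $\mu$ is the smallest label created by the store.

The side that ends first is not continued. The other side, after its $g$ stores, lays a lead-in path with $k^2n$ arcs. The whole duel is then frozen as a *double coil* with limit $16B$, and the task ends. The entry of the double coil is initially that of the side that ended first. Its small coils keep their own private windows. If a double coil is dropped, all tips of its duel are cancelled.

*The race of chains.* There is one task, a *chain*, for each double coil just formed and not dropped. List the frozen small coils of its duel outside any annulled store, followed by the double coil. When the starting node of the race is scanned, we release the first coil of the list that has not been dropped, and give the node an arc to its entry. When the tip of that coil is scanned, we do the same with the next such coil, and so on. Releasing the double coil lowers all nodes of the duel except the small coils already released.

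Finally, the tip of the double coil gets an arc to the current anchor of the block. The entry of the first coil of the chain becomes the anchor, and the chain is *linked*. A chain also ends if its double coil is dropped. If a chain is stopped, we release its double coil, unless this has been done already.

**Phase 3.** Classify the cells completed so far:

- $a$ of them lie in the released coils of linked chains, namely in the small coils, in the two sides, or among the extra cells of the double coil;
- $w$ of them lie in annulled stores, or are extra cells of coils never released;
- $b$ of them are left over, including those of the stopped coils of stores that were not annulled.

Let $y$ be the number of aborted cells. Let $o$ be the number of nodes outside cells, divided by $n$ and rounded up. Put $u=b+y+o$.

Race two paths of $un/2$ fresh nodes each. The first path to be fully scanned gets an arc from its last node to the anchor, and its first node becomes the anchor. From the tip of the other path, run $M-a-2u$ cells in succession, passing on the anchor. The block then completes.

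If $y$ reaches $k^2B$ during the first two phases, we go directly to Phase 3. Before answering the pending scan, we keep one tip that uses the main window, stop its task, and cancel all other tips. If the block itself is aborted, we abort the running cell and choose the end in the same way.

### Verification of the block properties

(a) *Phase 3 is well defined.* A duel has at most $8B$ completed cells in its two large coils, at most $2g(k+1)\cdot2m\le8B$ in its small stores, and at most $16B$ extra cells. The stopped coils of Phase 1 have at most $2kB$ cells. There are $O(gk^3)$ lead-in paths, so $o=O(kB)$. Since $y\le k^2B$, we obtain for large $k$

$$a+2u\le 66k^2B+O(kB)\le M.$$

(b) *The labels satisfy Eq. (5).* During an uninterrupted store, nothing else uses the main window. Annulment therefore makes the nodes of the store high, and leaves all other low or high nodes as they were. Outside annulled stores, each private window lies above the main window and above all private windows set up later. In particular, $\delta\ge0$ at every release.

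Lowering a set of labels can violate Eq. (5) only on arcs that leave the set. A small or large coil has no such arcs when it is released. For a double coil, they lead to the roots of small coils already released. Those coils had higher private windows, and the lower end of the main window does not decrease during a race of chains. So they have already been lowered by at least as much as the double coil, and Eq. (5) is preserved.

(c) *Property (B1).* All labels supplied by cells or given to fresh nodes lie in the top third of the given window. The new block lowers each of them at most twice, each time by less than the width of that third. Hence they stay in the given window.

Freezing and releasing keep low nodes low and high nodes high. The extra cells of an unreleased coil are high. This remains true for a small coil lowered along with its double coil, since its private window was the higher of the two. Thus the $w$ cells are entirely high, and the first two phases leave at most $(a+u)n$ nodes that are not high. Phase 3 adds at most $un+(M-a-2u)n$, for a total of at most $Mn$.

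(d) *Property (B2).* Each task is entered by a tight arc, created after any release. The construction continues through stopped tasks, along tight paths that are never lowered except as a whole, within a double coil. This gives a tight path from $x$ to each tip that uses the main window.

A node that is not low is of one of three kinds:

- It was not low when its cell returned. By (B2) for cells, no path from it leaves that cell.
- It lies in an annulled store, which has no outgoing arcs and no tips.
- It lies in an extra cell of an unreleased coil. An unreleased small or large coil has no outgoing arcs. An unreleased double coil reaches only its own duel, which is neither linked nor used to continue the construction.

In no case can the node reach the end or $e$.

(e) *Property (B3).* A path from the entry of a linked chain can leave the duel only by the arc to the preceding anchor. To get there, it must cross in order the small coils of the chain, the extra cells of the double coil, the side that ended first, and the other side. The arcs from the stores to their frozen coils lead only to coils already crossed or to dropped coils. So the path has at least $n/4$ arcs for each cell of the chain counted in $a$. There is also a tight path that follows this route.

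No linked chain contains the tip that continues the construction, and neither does the winning path of Phase 3. By (B3) for the final cells, a path from $e'$ cannot reach the end before $e$. The number of arcs it needs to reach $e$ is at least

$$(M-a-2u)\frac n4+\frac{un}2+a\frac n4=\frac{Mn}4.$$

(f) *Each aborted cell costs $k^2n$ moves.* Let $R$ consist of the lead-in path of the cell's coil and the cells run after it. While the cell runs, arcs enter $R$ only at the first node of the lead-in. So a path from outside $R$ to the cell has at least $k^2n$ arcs. A path from $R$ to a tip outside $R$ exists only for a double coil. It must then cross a large coil, and so it has at least $\ell\ge k^2n$ arcs. Now apply (∗) to the last scan of a tip of the cell and the scan that aborts it.

(g) *Each interrupted store costs $\ell$ moves.* During a race of duels, the districts are disjoint and contain all tips. Arcs enter district $q$ only at the first node of its path and at the entry of $C_{q,r}$. From either node, at least $\ell$ arcs are needed to reach a tip of the district. By (∗), scans of tips in different districts are at least $\ell$ moves apart.

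During an interrupted store there are two consecutive scans of tips, the first in its district and the second not. Different stores give different pairs of scans, because the stores of one district do not overlap in time.

(h) *Property (B4).* If $y$ reaches $k^2B$, then (f) gives at least $k^4Bn\ge c'Mn$ moves, and we are done. Otherwise let $z$ be the number of interrupted stores. Completed cells occupy disjoint time intervals, and the moves in (f) and (g) lie outside these intervals. Since (f) and (g) may count the same moves, we take half of each. The number of moves is therefore at least

$$cn\,(a+b+w+M-a-2u)+\tfrac12(yk^2n+z\ell).$$

Using $k^2/2\ge2c$ and $g^2\ge c$, we see that this is at least

$$cnM+cn\Big(w-b-2o+\frac{zk^4}{8g}\Big). \tag{6}$$

Stopped tasks contribute $O(kB)$ to $b$. Indeed, there are $2k$ of them with at most $B$ cells each, at most $2gk^2$ with at most $m$ cells each, and at most $2k$ with at most $32B$ cells each. Every other cell counted in $b$ is offset by extra cells counted in $w$:

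- A dropped small coil outside the annulled stores contributes $m$ to $b$ and $m$ to $w$.
- A dropped double coil contributes at most $16B$ to $b$, and its extra cells contribute $16B$ to $w$.
- A pair with a dropped large coil contributes $2B$ to $b$ and at least $3B$ to $w$.

Now consider the $k^2$ pairs of large coils, except the at most $k$ whose duels were stopped. If a coil of the pair was dropped, there is a surplus of at least $B\ge k^4$ in $w-b$. If its duel has an annulled store, that store adds a further $km=k^4$ to $w$. Otherwise all $g$ stores of the side that ended first were interrupted. In every case the pair contributes at least $k^4/8$ to the parenthesis in Eq. (6).

Since $g=O(\sqrt k)$, the parenthesis is at least

$$(k^2-k)\frac{k^4}{8}-O(gk^5)\ge\frac{k^6}{10}$$

for large $k$. Finally, $M=70gk^6$ and $g\le3\sqrt c$, so the number of moves is at least

$$Mn\Big(c+\frac{c}{700g}\Big)\ge c'Mn.$$

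Also $M\le k^7$ for large $k$. **Q.E.D.**

**Proof of Proposition 2:** Let $J$ be the largest integer such that $4k^{7J}\le\bar N-2$, where $k=J^2$. Then $J=\Theta(\log\bar N/\log\log\bar N)$. Starting from the $(4,1/4)$-block, apply the lemma $J$ times. Each application increases $\sqrt c$ by an amount between $1/6300$ and $1/4200$, so the condition $c\le k$ holds throughout. We obtain an $(n,c)$-block with $n\le\bar N-2$ and $c\ge(J/6300)^2$.

Give the origin the label 0, and start with the window $(0,1)$. Run $\lfloor(\bar N-2)/n\rfloor$ of these blocks in succession, each with the origin as anchor. Give the last end an arc to $t$, whose label $\tau$ is chosen in the final window. The construction has boundedly many steps.

We check that the result is a problem of Section 1 with $h=0$. By Eq. (5) and the tight paths of (B2), we have $D=\tau$. Every other node $i$ that can reach $t$ is low, so its distance to $t$ is at least $\tau-\lambda_i>0$, and Eq. (1) holds. Every path from the origin to a high node is longer than $\tau$. Hence $N\le\bar N$ by (B1).

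A correct algorithm must keep scanning tips until $t$ appears. Otherwise we could finish the construction with arbitrary scans and obtain a problem on which it fails. Thus every block completes, and by (B4) the algorithm makes at least $c(\bar N-2)/2$ moves. **Q.E.D.**

## REFERENCES

[AAP96] Afek, Y., Awerbuch, B., Plotkin, S., and Saks, M., "Local Management of a Global Resource in a Communication Network," J. ACM, Vol. 43, 1996, pp. 1-19.

[ABR99] Awerbuch, B., Betke, M., Rivest, R. L., and Singh, M., "Piecemeal Graph Exploration by a Mobile Robot," Information and Computation, Vol. 152, 1999, pp. 155-172.

[BDH22] Borst, S., Dadush, D., Huiberts, S., and Kashaev, D., "A Nearly Optimal Randomized Algorithm for Explorable Heap Selection," arXiv:2210.05982, 2022.

[BDL20] Bouchard, S., Dieudonné, Y., Labourel, A., and Pelc, A., "Almost-Optimal Deterministic Treasure Hunt in Arbitrary Graphs," arXiv:2010.14916, 2020.

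[Ber91] Bertsekas, D. P., "An Auction Algorithm for Shortest Paths," SIAM J. on Optimization, Vol. 1, 1991, pp. 425-447.

[Ber92] Bertsekas, D. P., "Modified Auction Algorithms for Shortest Paths," Report LIDS-P-2150, M.I.T., December 1992.

[BPS95] Bertsekas, D. P., Pallottino, S., and Scutellà, M. G., "Polynomial Auction Algorithms for Shortest Paths," Computational Optimization and Applications, Vol. 4, 1995, pp. 99-125.

[CDP92] Cerulli, R., De Leone, R., and Piacente, G., "A Modified Auction Algorithm for the Shortest Path Problem," University of Salerno Report, 1992.

[DeP85] Dechter, R., and Pearl, J., "Generalized Best-First Search Strategies and the Optimality of A\*," J. ACM, Vol. 32, 1985, pp. 505-536.

[FFK98] Fiat, A., Foster, D. P., Karloff, H., Rabani, Y., Ravid, Y., and Vishwanathan, S., "Competitive Algorithms for Layered Graph Traversal," SIAM J. on Computing, Vol. 28, 1998, pp. 447-462.

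[Kor90] Korf, R. E., "Real-Time Heuristic Search," Artificial Intelligence, Vol. 42, 1990, pp. 189-211.

[KSW86] Karp, R. M., Saks, M., and Wigderson, A., "On a Search Problem Related to Branch-and-Bound Procedures," Proceedings of the 27th Symposium on Foundations of Computer Science, 1986, pp. 19-28.
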